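\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Pcon}{P_{\mathrm{con}}}
\newcommand{\PUB}{P_{\mathrm{con}}^{\mathrm{UB}}}
\newcommand{\Ppair}{P_{\mathrm{pair}}}
\newcommand{\Pfa}{P_{\mathrm{fa}}}
\newcommand{\dmm}{d_{\mathrm{min}}^{\mathrm{min}}}

\begin{document}

\title{A Short Proof of the Confusion Envelope Theorem for Bounded Decoders on the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the additive white Gaussian noise channel, a decoder with disjoint spherical decision regions can fail by erasing a block or by confusing two codewords. Han et al.\ bounded the confusion probability of codes whose squared Euclidean distances are proportional to their Hamming distances. At fixed code size and block error probability, their bound is a sawtooth function of the blocklength. Their envelope theorem evaluates it at the generally non-integer blocklengths where it peaks, states that the peaks strictly decrease, and bounds them in closed form. The strict decrease was supported by a normal approximation. We give a short, complete proof of the theorem for every block error probability in $(0,1)$. The idea is to divide the Gaussian measure of a tangent decision ball by that of the correct one. Two elementary comparisons show that this ratio falls with the radius and cannot grow with the dimension. No differentiation or approximation is needed. We also recover the confusion bound itself and the false alarm bound for equal-energy codebooks.
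\end{abstract}

\begin{IEEEkeywords}
Bounded decoder, undetected error, finite blocklength, non-central chi-squared distribution
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A protocol that treats every decoding failure as a lost packet relies on wrong codewords being accepted only rarely. For short blocks, this calls for non-asymptotic bounds that separate \emph{confusions}, in which a wrong codeword is delivered, from \emph{erasures}, in which nothing is delivered.

Han et al.~\cite{HZS2026block} gave such bounds for the additive white Gaussian noise (AWGN) channel. Their decoder uses disjoint balls whose radius $R$ is set to meet a block error probability $\varepsilon$, and their codes have squared Euclidean distances proportional to Hamming distances. The resulting upper bound on the confusion probability~\cite[Thm.~2]{HZS2026block} oscillates with the blocklength. Its behavior is described by their envelope theorem~\cite[Thm.~7]{HZS2026block}, which is our subject. The theorem gives an exact formula for the peaks of the bound, asserts that they strictly decrease, and supplies a Chernoff bound on them. The peaks occur at the real blocklengths where the distance used in the bound equals $2R$.

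The difficult assertion is the strict decrease. Take the centered ball of Gaussian measure $1-\varepsilon$ and a second ball of the same radius tangent to it. One must show that the second ball loses measure as the dimension grows, although its radius grows too and is known only implicitly. The argument in~\cite[App.~G]{HZS2026block} uses a normal approximation with no error term, which does not establish this (Remark~\ref{rem:normal}). In the related work~\cite{CHS2026qam}, the decrease is checked numerically. We know of no earlier complete proof.

Our proof considers the \emph{ratio} of the measures of the two balls. Its denominator is $1-\varepsilon$ at the prescribed radius, so nothing is lost. Unlike the numerator, however, the ratio is monotone in the radius and in the dimension separately, so there are no competing effects to estimate. The only property of the radius needed for the strict decrease is that it grows with the dimension. The same tools replace the differentiation argument of~\cite[App.~B]{HZS2026block} and the convexity argument of~\cite[App.~C]{HZS2026block}, where we need them, by pointwise inequalities. No result of~\cite{HZS2026block} is assumed.

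Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:bound} proves the confusion bound and Sec.~\ref{sec:envelope} the envelope theorem. Sec.~\ref{sec:idle} treats false alarms for equal-energy codebooks, and Sec.~\ref{sec:conclusion} closes the paper.

\section{Related Work}\label{sec:related}
The trade-off between erasures and undetected errors goes back to Forney~\cite{Forney1968}, and the modern theory of the total error probability at finite blocklength to Polyanskiy, Poor, and Verd\'u~\cite{PPV2010}. The confusion bound considered here originates in~\cite{HZS2026confusions}. The envelope theorem and the false alarm bound are from~\cite{HZS2026block}, and we keep that paper's Chernoff argument. Chen, Han, and Schotten~\cite{CHS2026qam} use the same envelope as an upper bound for quadrature amplitude modulation.

The probabilities involved are non-central chi-squared distribution functions, or equivalently complementary Marcum functions. Their monotonicity in each parameter is treated in~\cite{SBZ2010}, and ratios of consecutive orders in~\cite{Segura2014}. Pinelis~\cite{Pinelis2022} bounds the ratio of shifted to unshifted Gaussian measures. Along the envelope, the order, the non-centrality, and the threshold all change together.

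The individual comparisons we use are classical. Comparing a dilated Gaussian density with its value on a sphere is a standard device; see, e.g.,~\cite{EM2021}. The first inequality of Lemma~\ref{lem:dimension} says that a chi-squared test of fixed level loses power as degrees of freedom are added. This is due to Ghosh~\cite{Ghosh1973} and to Das Gupta and Perlman~\cite{DP1974}, and it reappears as~\cite[Lem.~7]{HZS2026block}. We include the usual Neyman--Pearson proof. The second inequality combines a monotone likelihood ratio with the additivity of degrees of freedom, as Das Gupta and Sarkar do for densities in~\cite[Thm.~1]{DS1984}. Our contribution is the reduction of the envelope theorem to these comparisons.

\section{Bounded Decoding in Gaussian Noise}\label{sec:model}
\subsection{Noise Statistics}
For real $N>0$ and $\lambda\geqslant0$, let $F_{N,\lambda}$ be the distribution function of the chi-squared law $\chi^2_N(\lambda)$ with $N$ degrees of freedom and non-centrality $\lambda$. Write $F_N\triangleq F_{N,0}$. We use two textbook formulas~\cite[Ch.~29]{JKB1995}. First, the density of $\chi^2_N(\lambda)$ is the central density multiplied by
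\begin{equation}\label{eq:lr}
\ell(t)=e^{-\lambda/2}\sum_{j\geqslant0}\frac{\Gamma(N/2)}{j!\,\Gamma(N/2+j)}\left(\frac{\lambda t}{4}\right)^{j}.
\end{equation}
For $\lambda>0$ all coefficients are positive, so $\ell$ strictly increases on $(0,\infty)$. Second, $T\sim\chi^2_N(\lambda)$ satisfies
\begin{equation}\label{eq:laplace}
\mathbb{E}\,e^{-sT}=(1+2s)^{-N/2}e^{-\lambda s/(1+2s)},\qquad s\geqslant0.
\end{equation}
In particular, both parameters add under independent sums.

Fix $\varepsilon\in(0,1)$ and define $\rho_N>0$ by
\begin{equation}\label{eq:calibration}
F_N(\rho_N^2)=1-\varepsilon.
\end{equation}
This quantile is continuous in $N$. It strictly increases with $N$, because adding degrees of freedom adds an independent positive variable. Since $\chi^2_N$ has mean $N$ and variance $2N$, we also have $\rho_N^2/N\to1$.

\subsection{Code and Decoder}
Following~\cite{HZS2026block}, consider $M^k\geqslant2$ equiprobable codewords of $n$ symbols, each symbol occupying $\nu\geqslant1$ real dimensions. They form a codebook $\mathcal{X}\subset\mathbb{R}^N$ with $N=\nu n$. The channel adds noise $\mathbf{w}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}_N)$. The decoder returns a codeword that lies within distance $R(n)\triangleq\sigma\rho_N$ of the received vector, and erases the block if there is none. We assume throughout the \emph{no-list condition} that distinct codewords are at least $2R(n)$ apart. The decision balls are then disjoint up to a null set, and the block error probability is $\varepsilon$.

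A codeword at distance $D$ from the transmitted one is returned with probability
\begin{equation}\label{eq:pair}
\Ppair(D)=F_{N,D^2/\sigma^2}(\rho_N^2).
\end{equation}
The confusion probability is therefore
\begin{equation}\label{eq:con}
\Pcon=\frac{1}{M^k}\sum_{\mathbf{x}\in\mathcal{X}}\;\sum_{\mathbf{x}'\in\mathcal{X}\setminus\{\mathbf{x}\}}\Ppair(\Vert\mathbf{x}-\mathbf{x}'\Vert),
\end{equation}
and the erasure probability is $\varepsilon-\Pcon$. The \emph{uniform mismatch assumption} of~\cite[Rem.~1]{HZS2026block} states that the squared Euclidean distance of any two codewords is a constant $\Delta>0$ times their Hamming distance. Binary antipodal signaling, for example, satisfies it for every code.

\section{Upper Bound on the Confusion Probability}\label{sec:bound}
We first rescale the decision ball to unit radius. For real $N\geqslant1$, $c\geqslant0$, and $\rho>0$,
\begin{equation}\label{eq:integral}
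F_{N,c^2\rho^2}(\rho^2)=\rho^N\!\int_{\Vert\mathbf{v}\Vert<1}\!e^{-\rho^2\Vert\mathbf{v}-c\mathbf{e}_1\Vert^2/2}\,m_N(d\mathbf{v}),
\end{equation}
where $\mathbf{e}_1$ is the first unit vector and the measure $m_N$ depends only on $N$. For integer $N$, put $\mathbf{v}=c\mathbf{e}_1+\mathbf{z}/\rho$ with $\mathbf{z}\sim\mathcal{N}(\mathbf{0},\mathbf{I}_N)$. Then $\rho^2\Vert\mathbf{v}\Vert^2\sim\chi^2_N(c^2\rho^2)$, which gives~\eqref{eq:integral} with $m_N$ a multiple of Lebesgue measure. For non-integer $N>1$, make the same substitution in the plane, with independent $z_1\sim\mathcal{N}(0,1)$ and $z_2\sim\chi_{N-1}$. The density of $\mathbf{z}$ is proportional to $z_2^{N-2}e^{-\Vert\mathbf{z}\Vert^2/2}$ on $z_2>0$, so $m_N$ is a multiple of $v_2^{N-2}\,dv_1\,dv_2$ on $v_2>0$.

Two monotonicity properties can be read off~\eqref{eq:integral}:
\begin{lemma}\label{lem:radius}
Fix a real $N\geqslant1$.
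\begin{enumerate}
\item For each $\rho>0$, the probability $F_{N,c^2\rho^2}(\rho^2)$ strictly decreases in $c\geqslant1$.
\item The ratio
\begin{equation}\label{eq:ratio}
q_N(\rho)\triangleq\frac{F_{N,4\rho^2}(\rho^2)}{F_N(\rho^2)}
\end{equation}
strictly decreases in $\rho>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the open unit ball $v_1<1\leqslant c$, so $\Vert\mathbf{v}-c\mathbf{e}_1\Vert$ strictly increases with $c$. This proves part~1. For part~2, apply~\eqref{eq:integral} with $c=2$ and $c=0$, and multiply both integrals by $e^{\rho^2/2}$:
\[
q_N(\rho)=\frac{\int_{\Vert\mathbf{v}\Vert<1}e^{\rho^2(1-\Vert\mathbf{v}-2\mathbf{e}_1\Vert^2)/2}\,m_N(d\mathbf{v})}{\int_{\Vert\mathbf{v}\Vert<1}e^{\rho^2(1-\Vert\mathbf{v}\Vert^2)/2}\,m_N(d\mathbf{v})}.
\]
Since $\Vert\mathbf{v}\Vert<1<\Vert\mathbf{v}-2\mathbf{e}_1\Vert$, the numerator strictly decreases with $\rho$ and the denominator increases.
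\end{proof}

With $\dmm(n)\triangleq\lceil4R^2(n)/\Delta\rceil$, the bound of Han et al.\ and its envelope are
\begin{align}
\PUB(n)&\triangleq(M^k-1)\,\Ppair\Bigl(\sqrt{\Delta\,\dmm(n)}\Bigr),\label{eq:ub}\\
G(n)&\triangleq(M^k-1)\,\Ppair\bigl(2R(n)\bigr).\label{eq:envelope}
\end{align}
Through~\eqref{eq:calibration} and~\eqref{eq:pair}, both are defined for every real $n\geqslant1$.

\begin{theorem}[{Confusion bound, cf.~\cite[Thm.~2]{HZS2026block}}]\label{th:bound}
Under the no-list condition, $\Pcon\leqslant G(n)$. If uniform mismatch also holds, then $\Pcon\leqslant\PUB(n)$. For all real $n\geqslant1$,
\begin{equation}\label{eq:below}
\PUB(n)\leqslant G(n),
\end{equation}
with equality exactly when $4R^2(n)/\Delta$ is an integer.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:radius}, $\Ppair(D)$ strictly decreases for $D\geqslant R(n)$. Each inner sum in~\eqref{eq:con} has $M^k-1$ terms, all with $D^2\geqslant4R^2(n)$. Under uniform mismatch, $D^2/\Delta$ is an integer, so in fact $D^2\geqslant\Delta\,\dmm(n)$. This gives both bounds on $\Pcon$. Finally, $\Delta\,\dmm(n)\geqslant4R^2(n)$, with equality exactly in the stated case.
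\end{proof}

\section{Envelope versus Blocklength}\label{sec:envelope}
\subsection{Pairwise Probability versus Dimension}
The next lemma compares two dimensions at a fixed non-centrality. Its first inequality will locate the peaks, and its second will order them.
\begin{lemma}\label{lem:dimension}
Let $0<N<N'$ and $\lambda>0$, and put $a=\rho_N^2$ and $b=\rho_{N'}^2$. Then
\begin{equation}\label{eq:dimension}
F_{N,\lambda}(a)<F_{N',\lambda}(b)\leqslant(1-\varepsilon)\frac{F_{N,\lambda}(b)}{F_N(b)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $U\sim\chi^2_N$ and $Y\sim\chi^2_{N'-N}$ be independent, and let $\ell$ be as in~\eqref{eq:lr}. The events $A=\{U\leqslant a\}$ and $B=\{U+Y\leqslant b\}$ both have probability $1-\varepsilon$. Moreover, $F_{N,\lambda}(a)=\mathbb{E}[\ell(U)\mathbf{1}_A]$ and, by additivity, $F_{N',\lambda}(b)=\mathbb{E}[\ell(U)\mathbf{1}_B]$. Hence
\[
F_{N',\lambda}(b)-F_{N,\lambda}(a)=\mathbb{E}\bigl[(\ell(U)-\ell(a))(\mathbf{1}_B-\mathbf{1}_A)\bigr].
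\]
Both factors are nonpositive on $A$ and nonnegative off $A$. Both are positive on $B\setminus A$, which has positive probability since $b>a$. This proves the first inequality.

For the second, $F_{N,\lambda}(t)/F_N(t)=\mathbb{E}[\ell(U)\mid U\leqslant t]$ increases with $t>0$ because $\ell$ does. Thus
\[
F_{N,\lambda}(t)\leqslant F_N(t)\,\frac{F_{N,\lambda}(b)}{F_N(b)}\qquad\text{for all }t\leqslant b,
\]
both sides being zero when $t\leqslant0$. Put $t=b-Y$ and take expectations. By additivity, $F_{N,\lambda}(t)$ averages to $F_{N',\lambda}(b)$, and $F_N(t)$ averages to $F_{N'}(b)=1-\varepsilon$.
\end{proof}

For the closed-form bound we use the standard Chernoff estimate, written as in~\cite{HZS2026block}:
\begin{lemma}\label{lem:chernoff}
Let $N,\lambda,\rho>0$ with $\rho^2<N+\lambda$, and put $u=\bigl(N+\sqrt{N^2+4\lambda\rho^2}\bigr)/(2\rho^2)$. Then
\begin{equation}\label{eq:chernoff}
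F_{N,\lambda}(\rho^2)<\exp\Bigl(-\frac{(u-1)^2}{2}\rho^2+\frac{N}{2}(u-1-\ln u)\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chernoff}.
\end{proof}

\subsection{Envelope of the Upper Bound}
As in~\cite[Sec.~V-D]{HZS2026block}, define the boundary $n_i$ by
\begin{equation}\label{eq:boundary}
4R^2(n_i)=\Delta\, i.
\end{equation}
Since $R$ is continuous, strictly increasing, and unbounded, there is exactly one real $n_i\geqslant1$ for each integer $i\geqslant\dmm(1)$. It belongs to the interval on which $\dmm=i$ and is its right endpoint.

\begin{theorem}[{Envelope, cf.~\cite[Thm.~7]{HZS2026block}}]\label{th:envelope}
Fix $\varepsilon\in(0,1)$, $M^k\geqslant2$, $\nu\geqslant1$, and $\Delta,\sigma>0$, and let $n$ range over $[1,\infty)$.
\begin{enumerate}
\item The envelope $G(n)$ is strictly decreasing.
\item The local maxima of $\PUB$ are exactly the points $n_i$ of~\eqref{eq:boundary}. With $N_i=\nu n_i$,
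\begin{equation}\label{eq:exact}
\PUB(n_i)=(M^k-1)\,F_{N_i,4\rho_{N_i}^2}(\rho_{N_i}^2),
\end{equation}
and $\PUB(n_{i+1})<\PUB(n_i)$ for all $i\geqslant\dmm(1)$.
\item For every $n$, and in particular for $n=n_i$,
\begin{equation}\label{eq:envelope_chernoff}
\begin{split}
\PUB(n)\leqslant G(n)<{}&(M^k-1)\exp\Bigl(-\frac{(u-1)^2}{2}\rho_N^2\\
&\qquad+\frac{N}{2}(u-1-\ln u)\Bigr),
\end{split}
\end{equation}
where $N=\nu n$ and $u=\bigl(N+\sqrt{N^2+16\rho_N^4}\bigr)/(2\rho_N^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n<n'$, $N=\nu n$, and $N'=\nu n'$. Apply the second inequality of Lemma~\ref{lem:dimension} with $\lambda=4\rho_{N'}^2$, and then part~2 of Lemma~\ref{lem:radius} with $\rho_{N'}>\rho_N$:
\begin{equation}\label{eq:chain}
\begin{split}
\frac{G(n')}{M^k-1}&\leqslant(1-\varepsilon)\,q_N(\rho_{N'})\\
&<(1-\varepsilon)\,q_N(\rho_N)=\frac{G(n)}{M^k-1}.
\end{split}
\end{equation}
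This proves part~1.

By~\eqref{eq:boundary}, $\PUB(n_i)=G(n_i)$, which is~\eqref{eq:exact}. On the interval where $\dmm=i$, the non-centrality in~\eqref{eq:ub} is the constant $\Delta i/\sigma^2$, so $\PUB$ strictly increases there by the first inequality of Lemma~\ref{lem:dimension}. For every $n>n_i$, Eq.~\eqref{eq:below} and part~1 give
\[
\PUB(n)\leqslant G(n)<G(n_i)=\PUB(n_i).
\]
These two facts prove part~2. Part~3 is~\eqref{eq:below} together with Lemma~\ref{lem:chernoff} at $\rho=\rho_N$ and $\lambda=4\rho_N^2$.
\end{proof}

\begin{remark}[Integer blocklengths]\label{rem:integer}
The solutions of~\eqref{eq:boundary} need not be integers, and Theorem~\ref{th:envelope} covers them whether they are or not. They cannot be rounded in~\eqref{eq:exact}: by the equality case of Theorem~\ref{th:bound}, that formula fails at every blocklength that does not solve~\eqref{eq:boundary}. Parts~1 and~3 hold at every integer blocklength. The peaks of $\PUB$ restricted to the integers thus lie on or below the strictly decreasing curve $G$. We make no claim about the order of two such peaks that both lie strictly below it.
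\end{remark}

\begin{remark}[The normal approximation]\label{rem:normal}
In~\cite[App.~G]{HZS2026block}, $G(n)/(M^k-1)$ is approximated by the Gaussian tail $\Phi(-4\sqrt{N/18})=e^{-(4/9+o(1))N}$. Since $\rho_N^2/N\to1$, the number $u$ in~\eqref{eq:envelope_chernoff} tends to $(1+\sqrt{17})/2$, so the true value is below $e^{-0.9N}$ for large $N$. The approximation is therefore too large by an exponential factor, and its monotonicity does not imply that of $G$.
\end{remark}

\section{False Alarms in Idle Blocks}\label{sec:idle}
If nothing is transmitted, the decoder observes $\mathbf{w}$ alone. Let $\Pfa$ be the probability that it nevertheless returns a codeword. The bound behind the block z-channel of~\cite{HZS2026block} is a second case of Lemma~\ref{lem:chernoff}. The hypothesis of that lemma, stated in~\cite{HZS2026block} to hold for practical parameters, follows from the no-list condition.

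\begin{theorem}[{False alarm bound, cf.~\cite[Thm.~8]{HZS2026block}}]\label{th:fa}
Suppose that the no-list condition holds and that all $M^k\geqslant2$ codewords have energy $nE_{\mathrm{s}}$. Put $\gamma=E_{\mathrm{s}}/\sigma^2$ and $u=\bigl(N+\sqrt{N^2+4n\gamma\rho_N^2}\bigr)/(2\rho_N^2)$. Then
\begin{equation}
\Pfa<M^k\exp\Bigl(-\frac{(u-1)^2}{2}\rho_N^2+\frac{N}{2}(u-1-\ln u)\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Summing over the decision balls gives $\Pfa=M^kF_{N,n\gamma}(\rho_N^2)$. Two distinct codewords satisfy $2R(n)\leqslant\Vert\mathbf{x}-\mathbf{x}'\Vert\leqslant2\sqrt{nE_{\mathrm{s}}}$. Hence $\rho_N^2\leqslant n\gamma$, and Lemma~\ref{lem:chernoff} applies with $\lambda=n\gamma$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}
After division by the probability of correct decoding, the strict decrease of the confusion envelope reduces to the two inequalities in~\eqref{eq:chain}. The first lowers the dimension at a fixed radius, and the second shrinks the radius at a fixed dimension. As a consequence, for fixed $\varepsilon$ and $M^k$, the single number $G(n_0)$ bounds the confusion probability of every no-list codebook of blocklength $n\geqslant n_0$, for any constellation in $\nu$ dimensions. Comparing integer peaks that lie below the envelope would require control of the rounding in $\dmm$, which we leave open.

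\appendices
\section{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}
\begin{proof}
The number $u$ is the positive root of $\rho^2x^2-Nx-\lambda$. This polynomial is negative at $x=1$, so $u>1$. For $T\sim\chi^2_N(\lambda)$ we therefore have $\mathbf{1}_{\{T\leqslant\rho^2\}}<e^{(u-1)(\rho^2-T)/2}$ almost surely. Taking expectations and using~\eqref{eq:laplace} with $s=(u-1)/2$ gives
\[
F_{N,\lambda}(\rho^2)<\exp\left(\frac{u-1}{2}\Bigl(\rho^2-\frac{\lambda}{u}\Bigr)-\frac{N}{2}\ln u\right).
\]
The equation for $u$ says that $\rho^2-\lambda/u=N-(u-1)\rho^2$, which turns this into~\eqref{eq:chernoff}.
\end{proof}

\end{document}
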